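\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}

\title{A short proof of controllability for the Hegselmann--Krause model\\
with leadership and time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paolucci and Pignotti proved that a controlled leader can steer a delayed
Hegselmann--Krause system to any prescribed opinion, if the delay is small and the
leader is strong enough. We give a proof that consists of one comparison with an
exponential and needs no preliminary lemma. It assumes that the leader's influence is
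positive and applies to every bounded continuous delay, pointwise or distributed, and to
every positive strength of the leader. Under the same assumptions, a separate short
argument shows that every solution driven by their feedback law converges exponentially
to consensus.
\end{abstract}

\section{Introduction}

Opinion formation models describe how agreement, or lasting disagreement, arises among
agents who listen to one another. In the bounded confidence model of Hegselmann and
Krause \cite{HK}, an agent ignores opinions far from its own, so the population may split
into clusters. Wongkaew, Caponigro and Borz\`\i\ \cite{WCB} showed that a controlled
leader, heard by everybody, can prevent this and can also choose the final opinion.

Since information takes time to travel, delayed versions of the model have received much
attention. For positive influence functions, consensus was obtained for small delays in
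\cite{CPP} and without restrictions on the size of the delay in \cite{H,CP}; the second
of these papers builds on \cite{RC}. The robustness of linear averaging systems with
respect to delays is studied in \cite{Mo,PC}, and Hegselmann--Krause models on rooted
graphs are treated in \cite{CCP}.

The control problem with delay was addressed by Paolucci and Pignotti \cite{PP}. Their
main result \cite[Theorems 3.3 and 5.3]{PP} states that the leader can bring all agents
to any target, provided that the delay is below an explicit threshold and the leader is
sufficiently strong. The proof first produces consensus by a feedback law, analyzed
through a Lyapunov functional \cite[Theorems 2.5 and 4.4]{PP}. It then moves the group
along a chain of nearby points, using Halanay's inequality at each of them. The simplest
later proof that we know is due to Cicolani, Ouahab and Pignotti
\cite[Theorem 4.12 and Remark 4.13]{COP}, who consider constant, pair-dependent delays
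of any size. They send the leader directly to the target and keep it there. Convergence
then follows from an invariance lemma and from a consensus theorem, which rests on five
more lemmas about projections and diameters over successive time intervals.

Our aim is to simplify the proof. We keep the control of \cite{COP} and replace all of
these estimates by one inequality, evaluated at the first time an agent touches an
exponential barrier. This is the classical device behind Halanay's inequality
\cite{Ha}, applied here directly to the agents. We also give a short proof of the
feedback theorems of \cite{PP}, although controllability no longer depends on them. The
novelty lies in the proofs: in view of the papers quoted above, we claim no priority for
removing the restriction on the delay.

Let $x_0(t)\in\RR^d$ be the opinion of the leader and $x_1(t),\dots,x_N(t)\in\RR^d$ those
of the followers. Fix $\gamma>0$ and $\bar\tau>0$. Let $a,\phi:[0,+\infty)\to[0,1]$ be
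continuous, with $\phi$ non-increasing. For $i=1,\dots,N$, $t\ge0$ and
$s\in[t-\bar\tau,t]$, the attraction exerted on follower $i$ by the opinions held at time
$s$ is
\begin{equation}\label{F}
F_i(t,s):=\sum_{j=0}^N w_{ij}(t,s)\,\bigl(x_j(s)-x_i(t)\bigr),
\end{equation}
where $w_{ii}:=0$ and
\[
w_{i0}(t,s):=\gamma\,\phi(|x_0(s)-x_i(t)|),\qquad
w_{ij}(t,s):=\frac1N\,a(|x_j(s)-x_i(t)|)\quad (j\ne 0,i).
\]
Note that
\begin{equation}\label{weights}
w_{ij}\ge0,\qquad \sum_{j=1}^N w_{ij}\le1,\qquad
\sum_{j=0}^N w_{ij}\le\Lambda:=1+\gamma .
\end{equation}
Given a continuous delay $\tau:[0,+\infty)\to[0,\bar\tau]$ and a control $u$, the model
with pointwise delay is
\begin{equation}\label{point}
\dot x_0(t)=u(t),\qquad \dot x_i(t)=F_i(t,t-\tau(t)),\quad i=1,\dots,N.
\end{equation}
The model with distributed delay is
\begin{equation}\label{distr}
\dot x_0(t)=u(t),\qquad
\dot x_i(t)=\frac1{h(t)}\int_{t-\tau(t)}^t\beta(t-s)F_i(t,s)\,ds,\quad i=1,\dots,N,
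\end{equation}
where $\beta\ge0$ is integrable on $[0,\bar\tau]$ and
$h(t):=\int_0^{\tau(t)}\beta(s)\,ds$ is assumed positive for all $t\ge0$. In both cases
continuous initial data are assigned on $[-\bar\tau,0]$, and we set
\[
R:=\max_{0\le i\le N}\ \max_{s\in[-\bar\tau,0]}|x_i(s)|.
\]
These are the models of \cite{PP}. There, in addition, $\phi$ is Lipschitz and positive,
and $a$ is a cut-off function equal to $1$ on an interval $[0,\delta]$. The condition on
the strength of the leader is $2\gamma\phi(\delta/2)>1$. Of these further hypotheses we
use only the positivity of $\phi$, in the form specified in each statement.

Solutions are continuous on $[-\bar\tau,+\infty)$, locally absolutely continuous on
$[0,+\infty)$, and satisfy the equations almost everywhere. If a bounded measurable $u$
is prescribed, then $x_0$ is a known continuous function, and the followers solve a
retarded equation whose right-hand side is continuous and grows at most linearly. Such an
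equation has a solution, and each of its solutions is global and of class $C^1$ for
$t\ge0$ (see \cite[Chapter 2]{HL}). We never need uniqueness.

\begin{Definition}
Fix any $M>0$. A measurable control $u:[0,+\infty)\to\RR^d$ is \textbf{admissible} if
$\|u\|_{L^\infty}\le M$.
\end{Definition}

Section \ref{sec:cons} deals with consensus for \eqref{point} under the feedback of
\cite{PP}. Section \ref{sec:contr} contains the proof of the main theorem and can be read
on its own. In Section \ref{sec:distr} we show that the same proofs apply to
\eqref{distr}.

\section{Consensus behavior}\label{sec:cons}

Let $d_0(t):=\max_{1\le i\le N}|x_i(t)-x_0(t)|$, and let $p=p(t)$ be an index at which
the maximum is attained. Define $F_0$ by \eqref{F}, with $w_{00}:=0$ and
$w_{0j}(t,s):=\gamma\alpha(t,s)\phi(|x_j(s)-x_0(t)|)$ for $j\ge1$, where
\[
\alpha(t,s):=\frac12\min\left\{\frac{\phi(|x_p(s)-x_0(t)|)}{N},\
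\frac{2M}{\gamma\sum_{j=1}^N|x_j(s)-x_0(t)|}\right\}
\]
and $2M/0:=+\infty$. The feedback of \cite{PP} is
\begin{equation}\label{feedback}
u(t)=F_0(t,t-\tau(t)).
\end{equation}
The second entry of the minimum gives $|F_0|\le M$, so $u$ is admissible. The first gives
$\sum_jw_{0j}\le\Lambda$. As in \cite{PP}, the results of this section concern a given
solution of the closed loop; they hold for any choice of $p(t)$. Put
\begin{equation}\label{const}
\kappa:=\gamma\phi(2R),\qquad T:=2\bar\tau+\frac1\Lambda,\qquad
\theta:=\frac\kappa\Lambda\,e^{-\Lambda T}<\frac1e .
\end{equation}

The next lemma says that a ball containing the opinions shrinks toward the leader. In
terms of projections, and for general rooted graphs, an estimate of this kind is
\cite[Proposition 3.6]{CCP}; for the use of projections see also \cite{RC,CP}. Here
invariance and contraction both come from one monotone quantity.

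\begin{Lemma}\label{ball}
Let $\{x_i\}_{i=0}^N$ solve \eqref{point} with the control \eqref{feedback}, and let
$t_0\ge0$. Suppose that a closed ball $B$ of radius $r\le R$ contains all the opinions
during $[t_0-\bar\tau,t_0]$. Then $B$ contains them at all later times, and the ball
$(1-\theta)B+\theta x_0(t_0)$ contains them during $[t_0+T-\bar\tau,t_0+T]$.
\end{Lemma}

\begin{proof}
Shift time so that $t_0=0$, and let $c$ be the center of $B$. Fix a unit vector $v$ and
$\varepsilon>0$, and set
\[
y_i(t):=r+\varepsilon-\langle x_i(t)-c,v\rangle,\qquad z_i(t):=e^{\Lambda t}y_i(t),
\qquad i=0,\dots,N.
\]
These functions are positive on $[-\bar\tau,0]$. As long as they are all positive, we
have, for every $i$ and every $s\in[t-\bar\tau,t]$,
\begin{equation}\label{mono}
\Lambda y_i(t)-\langle F_i(t,s),v\rangle
=\Bigl(\Lambda-\sum_{j=0}^Nw_{ij}\Bigr)y_i(t)+\sum_{j=0}^Nw_{ij}\,y_j(s)
\ge w_{i0}\,y_0(s)\ge0 .
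\end{equation}
For $s=t-\tau(t)$ the left-hand side equals $e^{-\Lambda t}\dot z_i(t)$ almost
everywhere. Hence none of the $z_i$ can have a first zero, and all of them are
non-decreasing on $[0,+\infty)$. Since $v$ and $\varepsilon$ are arbitrary, the opinions
stay in $B$.

It follows that $w_{i0}\ge\kappa$ for $i\ge1$. If $t\ge\bar\tau$, then $0\le s\le t$, so
$y_0(s)=e^{-\Lambda s}z_0(s)\ge e^{-\Lambda t}y_0(0)$. Thus, for $i\ge1$ and
$t\ge\bar\tau$, the left-hand side of \eqref{mono} is at least
$\kappa e^{-\Lambda t}y_0(0)$, and $\dot z_i\ge\kappa y_0(0)$. Integrating from
$\bar\tau$, we get
\[
z_i(t)\ge\frac\kappa\Lambda\,y_0(0)\qquad\text{for }
t\ge\bar\tau+\frac1\Lambda=T-\bar\tau .
\]
This also holds for $i=0$, because $z_0$ is non-decreasing and $\kappa<\Lambda$.
Therefore $y_i(t)\ge\theta y_0(0)$ on $[T-\bar\tau,T]$. As $\varepsilon\to0$, this
becomes
\[
\langle x_i(t)-(1-\theta)c-\theta x_0(0),v\rangle\le(1-\theta)r
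\]
for every unit vector $v$, which is the second assertion.
\end{proof}

\begin{Theorem}\label{consensus}
Assume $\phi(2R)>0$. Then, for any $\bar\tau>0$, every solution of \eqref{point} with the
control \eqref{feedback} satisfies
\[
d_0(t)\le4R\,e^{-\theta t/T},\qquad t\ge0,
\]
where $\theta>0$ and $T$ are given by \eqref{const}.
\end{Theorem}

\begin{proof}
Start from the ball of radius $R$ centered at the origin and apply Lemma \ref{ball} at
$t_0=0,T,2T,\dots$. For $t\ge nT$ the opinions lie in a ball of radius $(1-\theta)^nR$.
Hence $d_0(t)\le2Re^{-\theta\lfloor t/T\rfloor}\le2Re^{\theta}e^{-\theta t/T}$, and
$e^\theta<2$.
\end{proof}

\section{Controllability}\label{sec:contr}

We now prove the main theorem.

\begin{Theorem}\label{main}
Assume that $\phi$ is positive. Then, for any $\bar\tau,\gamma,M>0$ and any
$\bar x\in\RR^d$, there is an admissible control such that every solution of
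\eqref{point} satisfies
\[
\lim_{t\to+\infty}x_i(t)=\bar x,\qquad i=0,1,\dots,N.
\]
The leader reaches $\bar x$ in finite time, and the followers converge exponentially
fast.
\end{Theorem}

\begin{proof}
Move the leader to $\bar x$ along a segment with speed $M$, and then set $u=0$.
Translating space and time, we may assume that $\bar x=0$, that $x_0(t)=0$ for all
$t\ge-\bar\tau$, and that the followers solve their equations for $t\ge0$. Choose $\rho$
larger than all the values $|x_i(s)|$, $s\in[-\bar\tau,0]$, and then $\mu>0$ so small
that
\begin{equation}\label{mu}
\mu+e^{\mu\bar\tau}-1<\gamma\phi(\rho).
\end{equation}
We claim that $|x_i(t)|<\rho e^{-\mu t}$ for all $i$ and all $t\ge-\bar\tau$.

If not, there are a first time $t>0$ and a follower $i$ with
$|x_i(t)|=\rho e^{-\mu t}=:E$. Put $v:=x_i(t)/E$. Since $|x_i|$ reaches the barrier from
below, $\langle\dot x_i(t),v\rangle\ge-\mu E$. On the other hand, for
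$s\in[t-\bar\tau,t]$ we have $|x_j(s)|\le e^{\mu\bar\tau}E$ for all $j$, and $x_0(s)=0$.
So \eqref{weights} and $E\le\rho$ give
\begin{equation}\label{touch}
\langle F_i(t,s),v\rangle
=\sum_{j=1}^Nw_{ij}\bigl(\langle x_j(s),v\rangle-E\bigr)-\gamma\phi(E)E
\le\bigl(e^{\mu\bar\tau}-1-\gamma\phi(\rho)\bigr)E .
\end{equation}
Taking $s=t-\tau(t)$ and using \eqref{mu}, we find
$\langle\dot x_i(t),v\rangle<-\mu E$, a contradiction.
\end{proof}

\begin{Remark}
The condition $2\gamma\phi(\delta/2)>1$ enters \cite[Lemma 3.1]{PP} because the restoring
part of the interaction between followers is discarded before Halanay's inequality is
applied. In \eqref{touch} this part is the term $-E$ inside the sum. Once it is kept,
the followers cost only $e^{\mu\bar\tau}-1$, which tends to zero with $\mu$, whatever the
values of $a$. This is why no preliminary consensus and no intermediate targets are
needed. Each term is estimated separately, so the proof also allows every pair of agents
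to have its own continuous delay bounded by $\bar\tau$.
\end{Remark}

Theorem \ref{main} contains \cite[Theorem 3.3]{PP}, with $\phi$ positive. If the
assumptions of \cite{PP} are read as allowing $\phi$ to vanish at large distances, the
delay conditions there still force $\phi(2R)>0$. For completeness we show that this is
enough. The leader now moves slowly, so that nobody is left behind.

\begin{Proposition}\label{slow}
Assume only that $\phi(2R)>0$, and let $\bar x\in\RR^d$. Then there are $P,\mu>0$ such
that the control $u(t)=\mu e^{-\mu t}(\bar x-x_0(0))$ is admissible and every solution of
\eqref{point} satisfies $|x_i(t)-\bar x|\le Pe^{-\mu t}$ for $t\ge0$ and $i=0,\dots,N$.
\end{Proposition}

\begin{proof}
By continuity there is $\rho>R$ with $\phi(2\rho)>0$. Put $P:=\rho+|\bar x|$ and
$\eta:=(e^{\mu\bar\tau}-1)P$, with $\mu>0$ so small that
\begin{equation}\label{mu2}
\mu P\le M,\qquad \mu P+\Lambda\eta<\gamma\phi(2\rho)(\rho-R).
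\end{equation}
Then $u$ is admissible and $\eta<\rho-R$. Set
$y_i(t):=\bar x+e^{\mu t_+}(x_i(t)-\bar x)$, where $t_+:=\max\{t,0\}$. The function $y_0$
is constant for $t\ge0$, so $|y_0|\le R$ at all times. It suffices to show that
$|y_i|<\rho$ for every follower.

Otherwise there are a first time $t>0$ and a follower $i$ with $|y_i(t)|=\rho$. For
$v:=y_i(t)/\rho$ we have $\langle\dot y_i(t),v\rangle\ge0$. If $s\in[t-\bar\tau,t]$, then
\[
e^{\mu t}\bigl(x_j(s)-x_i(t)\bigr)
=y_j(s)-y_i(t)+\bigl(e^{\mu(t-s_+)}-1\bigr)\bigl(y_j(s)-\bar x\bigr),
\]
and the last term has norm at most $\eta$. In particular
$|x_0(s)-x_i(t)|\le R+\rho+\eta<2\rho$, so $w_{i0}\ge\gamma\phi(2\rho)$. Moreover,
$\langle y_j(s)-y_i(t),v\rangle$ is at most $0$ for $j\ge1$ and at most $R-\rho$ for
$j=0$. Hence
\begin{equation}\label{touch2}
e^{\mu t}\langle F_i(t,s),v\rangle\le\Lambda\eta-\gamma\phi(2\rho)(\rho-R).
\end{equation}
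Take $s=t-\tau(t)$. Since $\dot y_i=\mu(y_i-\bar x)+e^{\mu t}\dot x_i$, \eqref{mu2} and
\eqref{touch2} give $\langle\dot y_i(t),v\rangle<0$, a contradiction.
\end{proof}

\section{Consensus and controllability with distributed time delay}\label{sec:distr}

For system \eqref{distr}, the feedback of \cite{PP} is
\begin{equation}\label{feedback2}
u(t)=\frac1{h(t)}\int_{t-\tau(t)}^t\beta(t-s)F_0(t,s)\,ds,
\end{equation}
with $F_0$ as in Section \ref{sec:cons}. The following statement contains
\cite[Theorems 4.4 and 5.3]{PP}.

\begin{Theorem}
Theorem \ref{consensus}, Theorem \ref{main} and Proposition \ref{slow} hold for system
\eqref{distr}, under the same assumptions on $\phi$, with \eqref{feedback2} in place of
\eqref{feedback}.
\end{Theorem}

\begin{proof}
The function $s\mapsto\beta(t-s)/h(t)$ is a probability density on
$[t-\tau(t),t]\subset[t-\bar\tau,t]$. So \eqref{feedback2} is admissible, and
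$\dot x_i(t)$ is the average of $F_i(t,\cdot)$ for this density. This includes $i=0$ when
the feedback is used. In the preceding proofs, the equations served only to turn a bound
on $\langle F_i(t,s),v\rangle$ into the same bound on $\langle\dot x_i(t),v\rangle$. The
bounds in question are \eqref{touch}, \eqref{touch2}, and the lower bounds $0$ and
$\kappa e^{-\Lambda t}y_0(0)$ for the left-hand side of \eqref{mono}. Each of them is
independent of $s$ and was proved for all $s\in[t-\bar\tau,t]$. It is therefore enough to
average in $s$ instead of taking $s=t-\tau(t)$.
\end{proof}

\end{document}
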